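# Statistical and Computational Limits of Inference for Low-Rank Tensor Regression with an Unknown Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for a linear functional of a low-rank regression tensor are usually built for a known design covariance and a strong signal. We determine how long they must be when neither is assumed. The signal has order $m\ge2$, side $p$, and Tucker rank at most a fixed $r\ge2$. We observe $N$ sub-Gaussian covariates with a well-conditioned but unknown covariance, and $n\le N$ of them have responses.

Over loadings of Tucker rank $R$ and spectral norm at most one, the minimax length at unit noise level is of order $n^{-1/2}(\sqrt R+p/\sqrt N)$ when $n\gtrsim p\log p$. Under the tensor PCA conjecture, and for $n\gtrsim p^{m/2}\log^2p$, the shortest length attainable in polynomial time is $n^{-1/2}\min\{R^{m/4}(1+p^{m/2}/\sqrt N),\,p^{m/4}\}$, up to a factor $p^{o(1)}$. A root-$n$ interval for one entry therefore takes $p^2$ covariates at every order, but $p^{m-o(1)}$ in polynomial time.

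For matrices we find both rates for each individual loading, up to factors $\sqrt{\log p}$ and $p^{o(1)}$. They can differ by $p^{1/4-o(1)}$. Under the same conjecture, optimal inference is thus computationally hard in low-rank matrix regression, although optimal estimation is easy.

## 1 Introduction

Scalar-on-tensor regression links a response to an array of covariates through $Y=\langle T,X\rangle+\xi$, where $T\in(\mathbb R^p)^{\otimes m}$ has low rank. The quantities reported in an analysis are often linear functionals $\langle T,A\rangle$. Three kinds of loading $A$ recur.

*Task 1: One coefficient.* The effect of a single voxel has a loading of rank one.

*Task 2: An aggregate.* The total effect of a set of voxels inside a region of side $R$ has a loading of Tucker rank at most $R$.

*Task 3: A prediction.* The mean response at a new image has an arbitrary loading.

Xu, Chen and Han (2025) proposed grading these problems by the Tucker rank of $A$, and asked whether inference at order three is possible with fewer than $p^3$ samples. They obtain asymptotically normal estimates from about $p^2$ samples, and from fewer when the loading has low rank and is incoherent. Their theory assumes a known design covariance, a known rank, singular values bounded away from zero, and an alignment condition. They note that the signal strength is seldom known, and they leave the estimation of the covariance aside. This leads to our question.

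- **With no information on the signal strength, how much data on the design does inference require, and how much does it require in polynomial time?**

### 1.1 Main results

Let $N$ be the number of observed covariates and $n$ the number of responses. The usual supervised problem is $N=n$. Table 1 summarizes the answer.

| Loading | Minimax length | Polynomial-time length |
|---|---|---|
| Order $m$, worst case over Tucker rank $R$ and $\Vert A\Vert_{\rm op}\le1$ | $\dfrac{\sqrt R+p/\sqrt N}{\sqrt n}$ | $\dfrac{\min\{R^{m/4}(1+p^{m/2}/\sqrt N),\ p^{m/4}\}}{\sqrt n}$ |
| Order 2, every $A$ | $\dfrac{\Vert A\Vert_F+\Vert A\Vert_{\rm op}\,p/\sqrt N}{\sqrt n}$ | $\dfrac{\Vert A\Vert_{(k)}(1+p/\sqrt N)}{\sqrt n}$ |

*Table 1. Lengths at unit noise level for a fixed rank bound $r\ge2$ and a well-conditioned sub-Gaussian design. Here $\|A\|_{(k)}$ is the Euclidean norm of the top $k=\min\{p,\lceil N/p\rceil\}$ singular values. All entries assume $n\gtrsim p\log p$, and the top right one assumes $n\gtrsim p^{m/2}\log^2p$. The bottom left entry is tight up to $\sqrt{\log p}$. The right column is tight up to $p^{o(1)}$ under the tensor PCA conjecture.*

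**The price of an unknown design.** The terms that do not involve $N$ remain when the design is known. In the worst case over loadings of rank $R$, the known-design length is reached exactly when $N\gtrsim p^2/R$. In polynomial time, for $R\le p^{1-\varepsilon}$ and under the conjecture, it takes $N\ge p^{m-o(1)}$. That is essentially enough data to estimate the whole covariance in operator norm.

At order three with $N=n$, a root-$n$ interval for one entry needs $p^2$ samples statistically and $p^{3-o(1)}$ in polynomial time. Consistent estimation in polynomial time needs only $p^{3/2}$, up to logarithms.

**A gap for matrices.** Let $m=2$ and $N=n=p^{3/2}$, and let the target be the sum of $\sqrt p$ diagonal entries. The minimax length is of order $p^{-1/2}$. Under the conjecture, the best polynomial-time length is $p^{-1/4+o(1)}$, which the plug-in interval already attains. There is no such gap for a single entry, or for estimating the whole matrix.

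**Methodological innovations.** We estimate the entire block of $T$ that the loading sees, and we control its bias along all pairs of rank-one directions at once. Shuffling labeled and unlabeled covariates lets us use the latter without estimating the covariance. For polynomial time, we replace the spectral norm by a semidefinite relaxation that is submultiplicative under Kronecker products.

### 1.2 Related work

Inference for low-rank tensors with a strong signal is studied by Xia, Zhang and Zhou (2022), Agterberg and Zhang (2024), Ma and Xia (2024), and Xu, Chen and Han (2025). A message of the first paper is that conditions which make estimation tractable also make inference easy. Our results show that this can fail once signal strength and knowledge of the design are both dropped. For matrices, Cai, Liang and Rakhlin (2016) give intervals for fixed contrasts without a signal condition when $n\gg p^2$. Theorem 3.2 shows that this order is necessary when the covariance is unknown.

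Choosing debiasing weights by convex optimization is due to Javanmard and Montanari (2014). Our least favorable family adapts the one of Cai and Guo (2017) for sparse regression.

The closest work is Xie and Huang (2026), also on sparse regression. They split a loading into large and small coordinates. They support the resulting rate by a low-degree bound and, for flat loadings, by a reduction from sparse canonical correlation analysis. Our polynomial-time interval for matrices is the spectral analogue of their split, and hidden cross-covariance is the source of hardness in both papers. In the moderately sparse regime, they attain the smaller statistical rate for general loadings under a sparse spiked covariance. Here the gap is established for an unrestricted well-conditioned covariance, and for tensors it occurs already at a single entry.

The hardness of tensor PCA (Montanari and Richard, 2014) is supported by low-degree bounds (Kunisky, Wein and Bandeira, 2022) and by reductions from hypergraph planted clique (Zhang and Xia, 2018; Brennan and Bresler, 2020). Our relaxation combines the spectral certificate of Hopkins, Shi and Steurer (2015) with a constraint set from entanglement theory (Rains, 2001). Barak and Moitra (2016) use related relaxations for tensor completion.

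### 1.3 Organization

Section 2 fixes notation. Section 3 gives the procedure and the bounds for tensors. Section 4 treats every matrix loading, and Section 5 discusses limitations. The proofs are in the Supplementary Material.

## 2 Notation

Write $\mathbb T_q=(\mathbb R^q)^{\otimes m}$, and let $\mathcal M_r$ be the set of tensors whose matricizations all have rank at most $r$. An *atom* is a rank-one tensor of unit Frobenius norm. The spectral norm is $\|M\|_{\rm op}=\max_\theta\langle M,\theta\rangle$, with the maximum over atoms. Expanding the Tucker core shows that every $\Delta\in\mathcal M_{2r}$ can be written as

$$\Delta=\sum_j c_j\theta_j\quad\text{with atoms }\theta_j\text{ and }\sum_j|c_j|\le \bar c\,\|\Delta\|_F,\qquad \bar c=(2r)^{m/2}. \tag{1}$$

We identify a linear map $\mathbb T_p\to\mathbb T_R$ with an element of $\mathbb T_{Rp}$ by pairing corresponding modes. The map $\Delta\mapsto\langle X,\Delta\rangle W$ is then the Kronecker product $W\otimes X$.

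The letter $G$ denotes a standard Gaussian array, $g_i$ are standard Gaussian variables, and $\zeta_i$ are independent random signs. Constants $c,C$ depend only on $m,r,K,\alpha$, where $K$ and $\alpha$ are defined below. We take $p\ge4$.

Polynomial time means polynomial in $p$, $N$ and the bit length of the data. As is customary in reductions, we allow exact arithmetic, matrix square roots and Gaussian sampling; see Ma and Wu (2015) for discretization.

## 3 Inference for Tensor Regression

### 3.1 Problem Setting

We observe i.i.d. covariates $X_1,\dots,X_N\in\mathbb T_p$ and responses

$$Y_i=\langle T,X_i\rangle+\xi_i,\qquad i\le n\le N.$$

**Assumption 1 (Structure).** $T\in\mathcal M_r$, where $m\ge2$ and $r\ge2$ are fixed.

**Assumption 2 (Design and noise).** The covariates are centered, with covariance $\frac12I\preceq\Sigma\preceq2I$ and $\|\langle X_i,M\rangle\|_{\psi_2}\le K\|M\|_F$ for all $M$. The $\xi_i$ are i.i.d., centered and independent of the design, with $\|\xi_i\|_{\psi_2}\le K\sigma$. The bounds $K\ge3$ and $\sigma$ are known.

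Fix $\alpha\in(0,1/2)$. An interval is *honest* if it covers $\langle T,A\rangle$ with probability at least $1-\alpha$ under every law that these assumptions allow. No condition is placed on the singular values or singular vectors of $T$.

In this section the loading has Tucker rank at most $R\le p$ and $\|A\|_{\rm op}\le1$, unless stated otherwise. Write $A=A^\circ\times_1V_1\cdots\times_mV_m$, where each $V_j\in\mathbb R^{p\times R}$ has orthonormal columns. Put $\Pi M=M\times_1V_1^\top\cdots\times_mV_m^\top$, so that $\langle T,A\rangle=\langle\Pi T,A^\circ\rangle$. The two rates are

$$L_{\rm stat}(R)=\frac{\sqrt R+p/\sqrt N}{\sqrt n},\qquad L_{\rm poly}(R)=\frac{\min\{R^{m/4}(1+p^{m/2}/\sqrt N),\,p^{m/4}\}}{\sqrt n}.$$

### 3.2 Debiased Estimator of Linear Functionals

We first define the relaxed norm. Let $m'=\lfloor m/2\rfloor$. View $M\in\mathbb T_q$ as a list of $q^{m-2m'}$ square matrices $M_l$ of side $q^{m'}$, where $l$ indexes the first mode if $m$ is odd. Put

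$$Q(M,M')=\sum_l{\rm Vec}(M_l){\rm Vec}(M'_l)^\top.$$

The partial transpose of a matrix $\Lambda$ indexed by pairs is $\Lambda^\Gamma_{(i,j),(i',j')}=\Lambda_{(i,j'),(i',j)}$. Define

$$\|M\|_\sharp^2=\max\{\langle Q(M,M),\Lambda\rangle:\ \Lambda\succeq0,\ \|\Lambda^\Gamma\|_{\rm nuc}\le1\}, \tag{2}$$

where $\|\cdot\|_{\rm nuc}$ is the nuclear norm. This is a semidefinite program, and $\|\cdot\|_\sharp$ is a maximum of seminorms.

The procedure has two versions. Each uses a norm $\|\cdot\|$ on tensors, a norm $\|\cdot\|_\to$ on linear maps, and three scales.

| Version | $\Vert M\Vert$ | $\Vert\mathcal E\Vert_\to$ | $\omega_0$ | $\omega_1$ | $\omega_2$ |
|---|---|---|---|---|---|
| Exact | $\Vert M\Vert_{\rm op}$ | $\max_\theta\Vert\mathcal E\theta\Vert_{\rm op}$ | $\sqrt p$ | $\sqrt R$ | $\sqrt p$ |
| Polynomial-time | $\Vert M\Vert_\sharp$ | $\Vert\mathcal E\Vert_\sharp$ | $p^{m/4}\sqrt{\log p}$ | $R^{m/4}\sqrt{\log p}$ | $(Rp)^{m/4}\log p$ |

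Both versions call a projection routine, given in Lemma B.1. It takes $(S,B,\eta)$ and returns a low-rank approximate solution of $ST=B$.

**Step 1: Initialization.** Let $n_0=\lfloor n/3\rfloor$. From the first $n_0$ labeled pairs, form the sample second-moment operator $S$ and $B=n_0^{-1}\sum Y_iX_i$. Run the routine with $\eta=C\sigma\omega_0/\sqrt n$, and call the output $\widehat T\in\mathcal M_r$.

**Step 2: Weights.** Shuffle the other $N_0=N-n_0$ covariates and renumber them $1,\dots,N_0$. Let $J$ be the set of positions of the next $n_0$ labeled ones. Without using $J$ or any response, choose $W_i\in\mathbb T_R$ with $\|W_i\|_F\le2\|X_i\|_F$ to minimize the convex function

$$F(W)=\frac1{\omega_1^2}\,\mathbb E_{J',g}\Big\|\frac1{\sqrt{n_0}}\sum_{i\in J'}g_iW_i\Big\|^2+\frac{\sqrt{N_0}}{\omega_2}\,\|\mathcal E(W)\|_\to,\qquad \mathcal E(W)=\frac1{N_0}\sum_{i\le N_0}W_i\otimes X_i-\Pi.$$

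Here $J'$ is a uniformly random subset of size $n_0$. An expected optimization error of at most $1$ is enough.

**Step 3: Debiasing.** Set

$$\widehat B=\Pi\widehat T+\frac1{n_0}\sum_{i\in J}(Y_i-\langle\widehat T,X_i\rangle)W_i.$$

**Step 4: Projection and plug-in estimator.** Run the routine on $(I,\widehat B,\eta')$ with

$$\eta'=C\sigma\big(\omega_1/\sqrt n+\omega_0\omega_2/\sqrt{nN}\big).$$

Call the output $\widetilde B$, and center the interval at $\langle\widetilde B,A^\circ\rangle$. In the polynomial-time version, use $\langle\widehat T,A\rangle$ instead if the minimum in $L_{\rm poly}$ is attained by $p^{m/4}$.

### 3.3 Length of the Confidence Intervals

**Theorem 3.1 (Upper bounds).** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $n\ge Cp\log p$, the exact version with half-length $C\sigma L_{\rm stat}(R)$ is honest.*

*(ii) If $n\ge Cp^{m/2}\log^2p$, the polynomial-time version with half-length $C\sigma L_{\rm poly}(R)\log^2p$ is honest and runs in polynomial time.*

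### 3.4 Minimax Optimality of the Confidence Interval Length

Fix any $T_0\in\mathcal M_{r-2}$. Let $P_0$ be the law with signal $T_0$, standard Gaussian design and $N(0,\sigma^2)$ noise. We bound the length from below under $P_0$, and we use honesty only under Gaussian laws.

**Theorem 3.2 (Statistical lower bound).** *Let $n\ge p$. For every loading $A$, of any rank, every honest interval satisfies*

$$P_0\big({\rm len}({\rm CI})\ge c\sigma\|A\|_{\rm op}\,p/\sqrt{nN}\big)\ge\tfrac12-\alpha.$$

*For $A=\sum_{i\le R}e_i\otimes e_i\otimes e_1^{\otimes(m-2)}$, the same holds with threshold $c\sigma L_{\rm stat}(R)$.*

### 3.5 Computational Optimality of the Confidence Interval Length

**Assumption 3 (Tensor PCA conjecture).** For every fixed even $k\ge4$ and every randomized polynomial-time test $\phi$ on $(\mathbb R^q)^{\otimes k}$, allowed polynomial-size advice,

$$\liminf_{q\to\infty}\Big\{\mathbb P(\phi(G)=1)+\sup_{\|u\|_2=1}\mathbb P\big(\phi(q^{k/4-1}u^{\otimes k}+G)=0\big)\Big\}\ge1.$$

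The usual conjecture has signal $q^{k/4-\varepsilon}$ and a random $u$. Stated for tests with advice, it implies this one. We use the advice only to supply dimensions and other fixed inputs.

The hard loading is explicit. Let $\ell=\max\{1,\lfloor\sqrt{R/2}\rfloor\}$, and index the first $\ell^2$ coordinates of $\mathbb R^p$ by pairs. Define

$$A_R=\sum_{i_1,\dots,i_m\le\ell}e_{(i_1,i_2)}\otimes e_{(i_2,i_3)}\otimes\cdots\otimes e_{(i_m,i_1)}.$$

Its entries are $0$ or $1$, as in Task 2. For $\ell\times\ell$ matrices, $\langle A_R,M_1\otimes\cdots\otimes M_m\rangle={\rm tr}(M_1\cdots M_m)$. Hence $\|A_R\|_{\rm op}=1$.

**Theorem 3.3 (Computational lower bound).** *Suppose that Assumption 3 holds and $p^{m/2}\le n\le N\le p^{O(1)}$. For every $\varepsilon>0$, every honest polynomial-time interval for $\langle T,A_R\rangle$ satisfies*

$$\liminf_{p\to\infty}P_0\big({\rm len}({\rm CI})\ge p^{-\varepsilon}\sigma L_{\rm poly}(R)\big)\ge1-2\alpha.$$

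*The same holds with $L_{\rm poly}(1)$ for every loading with $\|A\|_{\rm op}=1$ and Tucker rank at most $p/2$.*

The next statement follows directly from Theorems 3.1–3.3.

**Corollary 3.4 (Root-$n$ inference).** *Let $A$ have bounded Tucker rank and $\|A\|_{\rm op}=1$, as a single entry does.*

*(i) For $n\ge Cp\log p$, honest intervals of length $O(\sigma/\sqrt n)$ exist if and only if $N\gtrsim p^2$.*

*(ii) For $n\ge Cp^{m/2}\log^2p$, length $O(\sigma\log^2p/\sqrt n)$ is attainable in polynomial time if $N\ge p^m$. Under Assumption 3 it is unattainable if $N\le p^{m-\varepsilon}$ for a fixed $\varepsilon>0$.*

**Remark 1 (Origin of the rates).** The term involving $N$ is a product of two undetectable quantities. One is a coefficient outside the block seen by $A$. The other is a correlation between the corresponding covariate and a rank-one direction inside the block. Statistically, they can have sizes $\sqrt{p/n}$ and $\sqrt{p/N}$. The correlation is a tensor of order $2m$, even when $m=2$. Against efficient algorithms, the two sizes grow to $p^{m/4}/\sqrt n$ and $\min\{1,(Rp)^{m/4}/\sqrt N\}$.

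**Remark 2 (Structured covariances).** The covariances in the lower bounds are rank-two perturbations of $I$, and also sums of three Kronecker products. Neither structural assumption would shorten the intervals. The terms not involving $N$ are proved with $\Sigma=I$.

**Remark 3 (Strong signals).** The tensor $T_0$ may be arbitrarily strong, so $P_0$ can satisfy the model assumptions of Xu, Chen and Han (2025). There is no conflict with their theorems. Our intervals must also cover when two weak components are added and the covariance is perturbed.

## 4 Inference for General Linear Functionals of a Matrix

Let $m=2$, and let $A\ne0$ be arbitrary, with singular values $s_1\ge s_2\ge\cdots$. Put $k=\min\{p,\lceil N/p\rceil\}$ and $\|A\|_{(k)}^2=\sum_{j\le k}s_j^2$. Define

$$L_{\rm stat}(A)=\frac{\|A\|_F+s_1p/\sqrt N}{\sqrt n},\qquad L_{\rm poly}(A)=\frac{\|A\|_{(k)}(1+p/\sqrt N)}{\sqrt n}.$$

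**Theorem 4.1 (Every matrix loading).** *Suppose that Assumptions 1 and 2 hold and $n\ge Cp\log p$.*

*(i) There is an honest interval of length $C\sigma L_{\rm stat}(A)\sqrt{\log(2\,{\rm rank}\,A)}$. Every honest interval has length at least $c\sigma L_{\rm stat}(A)$ with $P_0$-probability at least $\frac12-\alpha$.*

*(ii) There is an honest polynomial-time interval of length $C\sigma L_{\rm poly}(A)$. Suppose that Assumption 3 holds and $N\le p^{O(1)}$. Then, for every $\varepsilon>0$, every honest polynomial-time interval has length at least $p^{-\varepsilon}\sigma L_{\rm poly}(A)$ with $P_0$-probability at least $1-2\alpha-o(1)$.*

The two rates agree when $A$ has bounded rank or $N\gtrsim p^2$. Their ratio is at most of order $p^{1/4}$, and the example in Section 1.1 attains this. In contrast, the minimax Frobenius error $\sigma\sqrt{p/n}$ is attained by convex programming (Candès and Plan, 2011), and by Step 1.

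## 5 Discussion

Without a signal condition or a known design, low rank reduces the statistical cost of root-$n$ inference from $p^m$ covariates to $p^2$. Under the tensor PCA conjecture, polynomial-time procedures lose essentially all of this saving.

The results have several limits. They concern rates, and give neither sharp constants nor a normal limit. The rank bound is fixed, and the lower bounds use two spare ranks, so $r=1$ is not covered. For $m\ge3$ and growing $R$, the rates are worst-case over loadings. For matrices, we do not know whether the factor $\sqrt{\log(2\,{\rm rank}\,A)}$ is necessary.

# Supplementary Material

## A Standard Tools

**(T1) Talagrand's comparison** (Vershynin, 2018, §8.6). If $\|\langle X,v\rangle\|_{\psi_2}\le L\|v\|_2$ for all $v$, then $(\mathbb E|X|^4)^{1/4}\le CL\,\mathbb E|G|$ for every seminorm $|\cdot|$.

**(T2) Matrix deviation** (Vershynin, 2018, §9.1, combined with T1). Under Assumption 2, for a bounded set $U$,

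$$\mathbb E\sup_{\Delta\in U}\Big|\Big(\frac1n\sum_{i\le n}\langle X_i,\Delta\rangle^2\Big)^{1/2}-\langle\Delta,\Sigma\Delta\rangle^{1/2}\Big|\le\frac C{\sqrt n}\,\mathbb E\sup_{\Delta\in U}|\langle G,\Delta\rangle|.$$

**(T3) Type 2** (Tomczak-Jaegermann, 1974). For $d\times d$ matrices,

$$\mathbb E\Big\|\sum_i\zeta_iB_i\Big\|_{\rm op}^2\le C\log(2d)\sum_i\|B_i\|_{\rm op}^2.$$

Decoupling (Vershynin, 2018, §6.1) and two applications of this bound give

$$\mathbb E\Big\|\sum_{i\ne j}\zeta_i\zeta_jB_{ij}\Big\|_{\rm op}\le C\log(2d)\Big(\sum_{i\ne j}\|B_{ij}\|_{\rm op}^2\Big)^{1/2}.$$

**(T4) Truncated HOSVD** (De Lathauwer et al., 2000). One can compute $H(M)\in\mathcal M_r$ in polynomial time such that $\|H(M)-M\|_F\le\sqrt m\,\|M-T\|_F$ for every $T\in\mathcal M_r$.

## B Proof of Theorem 3.1

### Step 1: The projection routine

Let $\|\cdot\|$ be a norm on $\mathbb T_q$ with $\|\cdot\|_{\rm op}\le\|\cdot\|\le\|\cdot\|_F$, and let $\|\cdot\|_*$ be its dual. Atoms have dual norm at most one. By (1), $\|\Delta\|_*\le\bar c\|\Delta\|_F$ on $\mathcal M_{2r}$. Put $c_1=1+\sqrt m$ and $c_*=(72\bar c^2c_1^2)^{-1}$.

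**Lemma B.1.** *Suppose that $T\in\mathcal M_r$, that $\|B-ST\|\le\eta$, and that*

$$\|\Delta\|_F^2\le4\langle\Delta,S\Delta\rangle+c_*\|\Delta\|_*^2\quad\text{for all }\Delta. \tag{3}$$

*Then $O(\log(2+\|B\|_F/\eta))$ convex feasibility problems, built from $(S,B,\eta)$, produce $\widehat T\in\mathcal M_r$ with $\|\widehat T-T\|_F\le C\eta$.*

*Proof.* Taking $\Delta=T$ in (3) gives $\|T\|_F\le\delta_0:=8\bar c(\|B\|_F+\eta)$. Start from $T^{(0)}=0$ and put $\delta_j=2^{-j}\delta_0$.

Suppose that $T^{(j)}\in\mathcal M_r$ and $\|T^{(j)}-T\|_F\le\delta_j$. Find $M$ with

$$\|M-T^{(j)}\|_*\le2\bar c\delta_j,\qquad\|B-SM\|\le2\eta.$$

The tensor $T$ satisfies both constraints, with a factor of two to spare. For $\Delta=M-T$ we have $\|\Delta\|_*\le3\bar c\delta_j$ and $\|S\Delta\|\le3\eta$. Thus (3) gives

$$\|\Delta\|_F^2\le36\bar c\delta_j\eta+9c_*\bar c^2\delta_j^2\le\frac{\delta_j^2}{4c_1^2}\qquad\text{whenever }\delta_j\ge288\bar cc_1^2\eta.$$

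By T4, $T^{(j+1)}=H(M)$ is then within $\delta_{j+1}$ of $T$. Stop as soon as $\delta_j<288\bar cc_1^2\eta$. ∎

If a feasibility problem fails, which requires the hypotheses to fail, the routine returns $0$.

### Step 2: Properties of the norms

Let $W_i^*=\Pi\Sigma^{-1}X_i$. These weights are feasible in Step 2 of the procedure. They are sub-Gaussian with constant $2K$, and $\mathbb E\,W_i^*\otimes X_i=\Pi$.

**Lemma B.2.** *In both versions, for $N_0\ge p$:*

*(a) $\|\cdot\|_{\rm op}\le\|\cdot\|\le\|\cdot\|_F$, and $\|\mathcal E\theta\|\le\|\mathcal E\|_\to$ for every atom $\theta$.*

*(b) $\mathbb E\|G\|\le C\omega_0$ in $\mathbb T_p$, and $\mathbb E\|G\|\le C\omega_1$ in $\mathbb T_R$.*

*(c) $\mathbb E\|\mathcal E(W^*)\|_\to\le C\omega_2/\sqrt{N_0}$.*

*Proof for the exact version.* Part (a) is immediate. The norms in (b) and (c) are suprema of multilinear forms over at most $2m$ spheres. Restricting to $1/(4m)$-nets loses at most a factor of two.

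In $\mathbb T_q$ the net has $e^{Cq}$ points, which gives (b). In (c) it has $e^{Cp}$ points. At each point, the form is a centered average of i.i.d. products of two sub-Gaussian variables. Bernstein's inequality and a union bound give $C(\sqrt{p/N_0}+p/N_0)$.

*Proof for the polynomial-time version.*

(a) For unit vectors $x,y$, put $v={\rm Vec}(xy^\top)$. The matrix $vv^\top$ equals its partial transpose, so it is feasible in (2). This gives $\|M\|_\sharp^2\ge\sum_l(x^\top M_ly)^2$, and hence $\|M\|_\sharp\ge\|M\|_{\rm op}$. The bound $\|M\|_\sharp\le\|M\|_F$ follows from ${\rm tr}\,\Lambda={\rm tr}\,\Lambda^\Gamma\le1$.

An atom $\theta$ has slices $z_lxy^\top$ for unit vectors $x,y,z$. If $\Lambda$ is feasible for $\mathbb T_R$, then $\Lambda\otimes vv^\top$ is feasible for $\mathbb T_{Rp}$. Cauchy–Schwarz in $z$ gives

$$\langle Q(\mathcal E\theta,\mathcal E\theta),\Lambda\rangle\le\langle Q(\mathcal E,\mathcal E),\Lambda\otimes vv^\top\rangle\le\|\mathcal E\|_\sharp^2.$$

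(b) Define

$$\kappa(M,M')=\|Q(M,M')^\Gamma\|_{\rm op}=\Big\|\sum_lM_l\otimes M_l'^\top\Big\|_{\rm op}.$$

The second equality holds because the two matrices differ by a permutation of columns. For independent $G,G'\in\mathbb T_q$, the summands are independent and symmetric. Therefore T3 gives

$$\mathbb E\,\kappa(G,G')^2\le C\log(2q)\,q^{m-2m'}\big(\mathbb E\|G_1\|_{\rm op}^2\big)^2\le Cq^m\log(2q). \tag{4}$$

We have $\mathbb E\,Q(G,G)=q^{m-2m'}I$. Rotating the pair $(G,G')$ by $\pi/4$ shows that $Q(G,G)-Q(G',G')$ has the law of $Q(G,G')+Q(G',G)$. By Jensen's inequality,

$$\mathbb E\|G\|_\sharp^2\le\mathbb E\|Q(G,G)^\Gamma\|_{\rm op}\le q^{m-2m'}+2\,\mathbb E\,\kappa(G,G')\le Cq^{m/2}\sqrt{\log(2q)}.$$

(c) Applying the minimax theorem to (2) gives

$$\|M\|_\sharp^2=\inf\{\|\Omega^\Gamma\|_{\rm op}:\Omega\succeq Q(M,M)\}.$$

The map $Q$, the partial transpose and the order on positive semidefinite matrices all respect Kronecker products. Hence

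$$\|W\otimes X\|_\sharp\le\|W\|_\sharp\|X\|_\sharp,\qquad\kappa(W\otimes X,W'\otimes X')=\kappa(W,W')\,\kappa(X,X'). \tag{5}$$

Put $Z_i=W_i^*\otimes X_i$. By symmetrization, $N_0\,\mathbb E\|\mathcal E(W^*)\|_\sharp\le2\,\mathbb E\|\sum_i\zeta_iZ_i\|_\sharp$. Expanding (2),

$$\Big\|\sum_i\zeta_iZ_i\Big\|_\sharp^2\le\sum_i\|Z_i\|_\sharp^2+\Big\|\sum_{i\ne j}\zeta_i\zeta_jQ(Z_i,Z_j)^\Gamma\Big\|_{\rm op}. \tag{6}$$

By (5), Cauchy–Schwarz, T1 and part (b), $\mathbb E\|Z_i\|_\sharp^2\le C(Rp)^{m/2}\log p$.

For $i\ne j$, apply T1 in each argument of $\kappa$ in turn. With (4), this gives

$$\mathbb E\,\kappa(X_i,X_j)^4\le Cp^{2m}\log^2p,\qquad\mathbb E\,\kappa(W_i^*,W_j^*)^4\le CR^{2m}\log^2p.$$

By (5) and Cauchy–Schwarz, $\mathbb E\,\kappa(Z_i,Z_j)^2\le C(Rp)^m\log^2p$. By T3, the expectation of (6) is at most $CN_0(Rp)^{m/2}\log^2p$, which proves (c). ∎

### Step 3: The error after debiasing

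**Lemma B.3.** *Let $\Delta=T-\widehat T$. Then*

$$\mathbb E\big[\|\widehat B-\Pi T\|\ \big|\ \widehat T\big]\le C\big(\sigma+\|\Delta\|_F\sqrt{\log n}\big)\frac{\omega_1}{\sqrt n}+C\|\Delta\|_F\frac{\omega_2}{\sqrt N}.$$

*Proof.* All expectations are conditional on $\widehat T$, which is independent of the remaining data. By T1 and Lemma B.2, $\mathbb EF(W^*)\le C$. Hence $\mathbb EF(W)\le C$.

Because the covariates are i.i.d. and shuffled, $J$ is uniform and independent of the shuffled covariates and the weights. Consequently,

$$\mathbb E\Big\|\frac1{n_0}\sum_{i\in J}g_iW_i\Big\|^2\le\frac{C\omega_1^2}n. \tag{7}$$

Put $U_i=\langle X_i,\Delta\rangle W_i$. Write $\bar U_J$ for the average over $J$, and $\bar U$ for the average over all $N_0$ indices. Then

$$\widehat B-\Pi T=\frac1{n_0}\sum_{i\in J}\xi_iW_i+(\bar U_J-\bar U)+\mathcal E(W)\Delta.$$

*The first term.* The noise is independent of $(J,W)$. By T1 and (7), this term has expected norm at most $C\sigma\omega_1/\sqrt n$.

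*The third term.* By (1) and Lemma B.2(a), its norm is at most $\bar c\|\Delta\|_F\|\mathcal E(W)\|_\to$. Its expected norm is therefore at most $C\|\Delta\|_F\,\omega_2/\sqrt N$.

*The second term.* Since $N_0\ge2n_0$, we may draw a uniform subset $J''$ of size $n_0$ from the complement of $J$. Given the covariates, the weights and $J$,

$$\bar U_J-\bar U=(1-n_0/N_0)\,\mathbb E_{J''}(\bar U_J-\bar U_{J''}).$$

Match the elements of $J$ and $J''$ at random. Swapping the two members of any pair preserves the joint law. Jensen's inequality and then the contraction principle give

$$\mathbb E\|\bar U_J-\bar U\|\le2\,\mathbb E\Big\|\frac1{n_0}\sum_{i\in J}\zeta_iU_i\Big\|\le C\,\mathbb E\Big[\max_{i\in J}|\langle X_i,\Delta\rangle|\cdot\mathbb E_g\Big\|\frac1{n_0}\sum_{i\in J}g_iW_i\Big\|\Big].$$

The maximum has second moment at most $C\|\Delta\|_F^2\log n$. Cauchy–Schwarz and (7) complete the proof. ∎

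### Step 4: Coverage and running time

In Step 1 of the procedure, $B-ST=n_0^{-1}\sum\xi_iX_i$. By T1, applied conditionally on the noise, its expected norm is at most $C\sigma\omega_0/\sqrt n$.

Apply T2 to the unit ball of $\|\cdot\|_*$, and use Markov's inequality. With probability at least $1-\alpha/8$,

$$\|\Delta\|_F^2\le4\langle\Delta,S\Delta\rangle+C\omega_0^2\|\Delta\|_*^2/n\quad\text{for all }\Delta.$$

The sample size conditions imply (3), and also $\omega_0^2\log n\le Cn$. By Lemma B.1, with probability at least $1-\alpha/4$,

$$\|\widehat T-T\|_F\le C\sigma\omega_0/\sqrt n\le C\sigma/\sqrt{\log n}. \tag{8}$$

On this event, Lemma B.3 and Markov's inequality give $\|\widehat B-\Pi T\|\le\eta'$ with conditional probability at least $1-\alpha/4$.

Since $\Pi T\in\mathcal M_r$, Lemma B.1 with $S=I$ yields $\|\widetilde B-\Pi T\|_F\le C\eta'$. As $\|A^\circ\|_{\rm op}\le1$, (1) gives

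$$|\langle\widetilde B,A^\circ\rangle-\langle T,A\rangle|\le C\eta'.$$

Similarly, (1) and (8) give $|\langle\widehat T-T,A\rangle|\le C\sigma\omega_0/\sqrt n$. Substituting the three scales proves both length bounds.

It remains to check the running time. The norm $\|\cdot\|_\sharp$, its dual and their subgradients can be approximated in polynomial time by convex optimization (Grötschel et al., 1988). In Lemma B.1, the feasible set lies in a Frobenius ball of radius $2\bar c\delta_j$. It contains a ball about $T$ of radius $\min\{\delta_jq^{-m/2},\eta/\|S\|_{\rm op}\}$. The ellipsoid method therefore applies.

For the weights, abort if $\max_i\|X_i\|_F^2>CNp^m$, which has probability at most $\alpha/4$. Otherwise the domain of $F$ has polynomial diameter, and its stochastic subgradients have polynomially bounded second moments. Projected stochastic subgradient descent reaches expected error $1$ in polynomial time (Nemirovski et al., 2009). ∎

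## C Proof of Theorem 3.2

### Step 1: A least favorable family

Let $\theta_1,\theta_2$ be orthogonal atoms, viewed as vectors, and let $\gamma,\tau\in[0,1/4]$. Let $(X,Y')$ be centered Gaussian with

$${\rm Cov}(X)=I+\gamma(\theta_1\theta_2^\top+\theta_2\theta_1^\top),\qquad{\rm Cov}(X,Y')=\tau\theta_2,\qquad{\rm Var}(Y')=1. \tag{9}$$

Set $Y=\sigma Y'+\langle T_0,X\rangle$. This is a regression model with noise variance at most $\sigma^2$ and

$$T=T_0+\frac{\sigma\tau}{1-\gamma^2}(\theta_2-\gamma\theta_1)\in\mathcal M_r. \tag{10}$$

It satisfies Assumption 2, and $\gamma=\tau=0$ gives $P_0$. When $\gamma=0$, the atom $\theta_1$ is not needed.

Given an honest interval, let $\phi=1$ if it contains a point at distance at least $\delta$ from $\langle T_0,A\rangle$. Then

$$P_0(\phi=1)\le\alpha+P_0({\rm len}({\rm CI})\ge\delta),\qquad P(\phi=0)\le\alpha\ \text{ if }\ |\langle T-T_0,A\rangle|\ge\delta. \tag{11}$$

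### Step 2: Distance of a mixture from the null

Take orthonormal families $(u_i)$ and $(v_i)$ and a probability vector $\pi$. Draw

$$\theta_2=\pm\Big(\sum_i\sqrt{\pi_i}\,\zeta_iu_i\Big)\otimes\Big(\sum_i\sqrt{\pi_i}\,\zeta_iv_i\Big)\otimes e_1^{\otimes(m-2)},$$

where the leading sign may depend on $\zeta$. For two independent draws, $\varrho=\langle\theta_2,\theta_2'\rangle$ satisfies $|\varrho|=(\sum_i\pi_i\zeta_i\zeta_i')^2$.

The likelihood ratios of $N(0,I+D)$ and $N(0,I+D')$ with respect to $N(0,I)$ have inner product $\det(I-DD')^{-1/2}$. In (9), $D=\theta_2\beta^\top+\beta\theta_2^\top$ with $\beta=(\gamma\theta_1,\tau)$. So the inner product is $(1-(\gamma^2+\tau^2)\varrho)^{-1}$ for a labeled observation. For an unlabeled one it is $(1-\gamma^2\varrho)^{-1}$.

Put $t=(N\gamma^2+n\tau^2)\|\pi\|_2^2$. The sum $\sum_i\pi_i\zeta_i\zeta_i'$ is sub-Gaussian with variance proxy $\|\pi\|_2^2$. For $t<1/4$, the mixture therefore satisfies

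$$1+\chi^2\le\mathbb E\exp\{2(N\gamma^2+n\tau^2)|\varrho|\}\le(1-4t)^{-1/2}.$$

If $t$ is a small enough constant, the mixture is within total variation $\frac12-\alpha$ of $P_0$. Suppose also that $|\langle T-T_0,A\rangle|\ge\delta$ throughout the mixture. Then (11) gives $P_0({\rm len}({\rm CI})\ge\delta)\ge\frac12-\alpha$.

### Step 3: Two choices of prior

First, let $\theta_1$ attain $\|A\|_{\rm op}$. Take $p-1$ vectors $u_i$ orthogonal to its first factor, and let $\pi$ be uniform. Choose the sign so that $\langle A,\theta_2\rangle\le0$. Set $\gamma=c\sqrt{p/N}$ and $\tau=c\sqrt{p/n}$. By (10), we may take

$$\delta=\sigma\gamma\tau\|A\|_{\rm op}=c^2\sigma\|A\|_{\rm op}\,p/\sqrt{nN}.$$

Second, suppose that $A=\sum_is_iu_i\otimes v_i\otimes e_1^{\otimes(m-2)}$ with $s_i\ge0$. Take the plus sign, $\pi_i=s_i/\sum_js_j$, $\gamma=0$ and $\tau=c/(\sqrt n\|\pi\|_2)$. Then $\tau\le c\sqrt{p/n}\le1/4$, and we may take

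$$\delta=\sigma\tau\sum_is_i\pi_i=c\sigma\|A\|_F/\sqrt n. \tag{12}$$

The larger of these two values of $\delta$ proves the theorem. ∎

## D Proof of Theorem 3.3

We prove a more general statement. A *product embedding* is a tensor product of $m$ linear isometries. Put $p'=\lfloor p/2\rfloor$.

**Proposition D.1.** *Suppose that Assumption 3 holds and $p^{m/2}\le n\le N\le p^{O(1)}$. Let $\iota_1:\mathbb T_{\ell^2}\to\mathbb T_p$ and $\iota_2:\mathbb T_{p'}\to\mathbb T_p$ be product embeddings with orthogonal ranges. Suppose that $A$ is orthogonal to the range of $\iota_2$, and that*

$$\big\langle A,\iota_1\big((z\otimes z)^{\otimes m}\big)\big\rangle\ge h>0\quad\text{for all unit }z\in\mathbb R^\ell.$$

*Then, for every $\varepsilon>0$, every honest polynomial-time interval satisfies*

$$\liminf_{p\to\infty}P_0\big({\rm len}({\rm CI})\ge p^{-\varepsilon}\sigma hL_{\rm poly}(\ell^2)\big)\ge1-2\alpha.$$

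For $A_R$, use the first $\ell^2$ and the last $p'$ coordinates of each mode. Then $h=1$ and $\ell^2\ge R/8$.

For a loading of Tucker rank at most $p/2$, take $\ell=1$ and let $\iota_1$ map onto an atom attaining $\|A\|_{\rm op}$. Take the first factor of $\iota_2$ orthogonal to the first mode space of $A$. The proposition thus implies both parts of Theorem 3.3.

### Step 1: Generating regression data from Gaussian arrays

**Lemma D.2.** *Let $H_1,H_2\subset\mathbb T_p$ be known orthogonal subspaces of dimensions $d_1,d_2$, containing unknown atoms $\theta_1,\theta_2$. Let $\gamma,\tau\in[0,1/4]$, and let $\nu\in[0,1/2]$ solve $\nu-\nu^2=\gamma^2+\tau^2$. For a sample size $s$, put*

$$t_1=4(\sqrt s+\sqrt{d_1}),\qquad t_2=4(\sqrt s+1),\qquad t_3=4(\sqrt s+\sqrt{d_2}).$$

*There is a polynomial-time map that takes independent arrays*

$$M_1=\gamma t_1\theta_1\theta_2^\top+G,\qquad M_2=\tau t_2\theta_2^\top+G,\qquad M_3=\nu t_3\theta_2\theta_2^\top+G$$

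*to $s$ independent draws from (9), up to total variation $3e^{-s/2}$. The same map takes pure noise to draws with $\gamma=\tau=0$, with the same accuracy.*

*Proof.* Draw standard Gaussian matrices $X^{(1)}$, $y$ and $Z$, with $s$ rows and with $d_1$, $1$ and $d_2$ columns. Put

$$V=[\,X^{(1)}/t_1,\ \ y/t_2,\ \ -Z/t_3\,].$$

Outside an event of probability $3e^{-s/2}$, each block has operator norm at most $1/2$. Then $VV^\top\preceq\frac34I$. Stack $M_1,M_2,M_3$ into one matrix $M$ and set

$$X^{(2)}=\tfrac12Z+VM+\big(\tfrac34I-VV^\top\big)^{1/2}G'.$$

Given $(X^{(1)},y,Z)$, this has the law of

$$\tfrac12Z+\big(\gamma X^{(1)}\theta_1+\tau y-\nu Z\theta_2\big)\theta_2^\top+\tfrac{\sqrt3}2G''.$$

Use $X^{(1)}$ and $X^{(2)}$ as the coordinates of the covariates in $H_1$ and $H_2$. Fill the other coordinates with independent standard Gaussians, and use $y$ as $Y'$.

In the law just displayed, the rows are i.i.d. Gaussian. The $\theta_2$ coordinate has variance $\gamma^2+\tau^2+(\frac12-\nu)^2+\frac34=1$. Its covariances with the $\theta_1$ coordinate and with $Y'$ are $\gamma$ and $\tau$. All other covariances agree with (9). For pure noise, the term multiplying $\theta_2^\top$ is absent. ∎

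### Step 2: Producing the arrays from one tensor PCA instance

Fix an even integer $b>(2+m/2)/\varepsilon$. Put $q=\lfloor(p')^{1/b}\rfloor$ and $k=2mb$. Let $a\in[0,b]$ be the largest even integer with $q^a\le\ell^2$. For large $p$,

$$q^b\ge p/4,\qquad q^a\ge\ell^2/q^2. \tag{13}$$

We are given either $G$ or $q^{k/4-1}u^{\otimes k}+G$. The following operations preserve the standard Gaussian law of the noise and do not depend on $u$.

1. Append five independent noise tensors and apply a $6\times6$ orthogonal matrix with constant first column. This gives six independent instances, with the signal divided by $\sqrt6$.
2. Take the trace over two modes and divide by $\sqrt q$. This lowers the order by two and divides the signal by $\sqrt q$.
3. Multiply by a number in $[0,1]$ and add independent noise. This lowers the signal to any desired level.

We can thus produce six independent instances with the same $u$. Each may have any even order $k'\le k$ and any signal at most $q^{k'/4-1}/\sqrt6$. In other words, an array with $d=q^{k'}$ entries can carry any signal up to $d^{1/4}/(\sqrt6\,q)$.

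Put $z=u^{\otimes a/2}$ and pad vectors with zeros as needed. Define the atoms

$$\theta_1=\iota_1\big((z\otimes z)^{\otimes m}\big),\qquad\theta_2=\iota_2\big((u^{\otimes b})^{\otimes m}\big).$$

They lie in known orthogonal subspaces of dimensions $d_1=q^{ma}\le d_2=q^{mb}$. In coordinates, $\theta_1\theta_2^\top$, $\theta_2$ and $\theta_2\theta_2^\top$ are tensor powers of $u$. Their orders are $m(a+b)$, $mb$ and $2mb$, all even and at most $k$. Choose

$$\gamma=\frac1{100q}\min\Big\{1,\frac{(d_1d_2)^{1/4}}{\sqrt N}\Big\},\qquad\tau=\frac1{100q}\min\Big\{1,\frac{d_2^{1/4}}{\sqrt n}\Big\}.$$

Apply Lemma D.2 twice. The first call has parameters $(s,\gamma,\tau)=(n,\gamma,\tau)$ and gives the labeled data. The second has parameters $(N,\gamma,0)$, and we keep $N-n$ of its covariates. The covariates have the same law in both calls.

Since $\nu\le2(\gamma^2+\tau^2)$, the required signals in either call satisfy

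$$\gamma t_1\le\frac{0.08\,(d_1d_2)^{1/4}}q,\qquad\tau t_2\le\frac{0.08\,d_2^{1/4}}q,\qquad\nu t_3\le\frac{0.32\,d_2^{1/2}}q.$$

All are within the available range. Finally, set $Y_i=\sigma Y_i'+\langle T_0,X_i\rangle$.

Up to vanishing total variation, the output has law $P_0$ under the null. Under the alternative it has the law (9)–(10). By (13) and $n\ge p^{m/2}$,

$$|\langle T-T_0,A\rangle|\ge\sigma h\gamma\tau\ge c\,q^{-2-m/2}\,\frac{\sigma h}{\sqrt n}\min\Big\{p^{m/4},\ \frac{\ell^{m/2}p^{m/2}}{\sqrt N}\Big\}. \tag{14}$$

A second construction uses $\gamma=0$ and $H_1=\{0\}$, and puts the atom $\iota_1((z\otimes z)^{\otimes m})$ in the role of $\theta_2$. With $\tau=(100q)^{-1}\min\{1,q^{ma/4}/\sqrt n\}$, the same checks give

$$|\langle T-T_0,A\rangle|\ge\sigma h\tau\ge c\,q^{-1-m/2}\,\frac{\sigma h\,\ell^{m/2}}{\sqrt n}. \tag{15}$$

### Step 3: Conclusion

Use whichever of (14) and (15) is larger. Since $q\le p^{1/b}$, it exceeds $\delta=p^{-\varepsilon}\sigma hL_{\rm poly}(\ell^2)$ for large $p$.

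Run the interval on the generated data and apply the test (11). This takes time polynomial in $q$. Uniformly in $u$, the sum of its two error probabilities is at most

$$2\alpha+P_0({\rm len}({\rm CI})\ge\delta)+o(1).$$

If the proposition failed along a sequence of values of $p$, we could pass to a subsequence with distinct values of $q$. Supplying the corresponding fixed inputs as advice would then contradict Assumption 3. ∎

## E Proof of Theorem 4.1

For matrices the spectral norm is computable in polynomial time. Step 1 of the exact version is therefore efficient, and (8) holds with $\omega_0=\sqrt p$. In the upper bounds we condition on that event.

**Upper bound in (i).** Let $R={\rm rank}\,A$. Write $A=\sum_{j\ge0}A_j$, where $A_j$ collects the singular components with values in $(2^{-j-1}s_1,2^{-j}s_1]$. Let $R_j$ be its rank.

For each nonzero $A_j$, run Steps 2 and 3 of the exact version with its own map $\Pi_j$. Let $\widetilde B_j$ be the best rank-$r$ approximation of $\widehat B_j$. Then $\widetilde B_j-\Pi_jT$ has rank at most $2r$ and operator norm at most $2\|\widehat B_j-\Pi_jT\|_{\rm op}$.

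By Lemma B.3, the estimator $\sum_j\langle\widetilde B_j,A_j^\circ\rangle$ has expected absolute error at most

$$\frac{C\sigma}{\sqrt n}\sum_j2^{-j}s_1\Big(\sqrt{R_j}+\frac p{\sqrt N}\Big).$$

We have $\sum_j4^{-j}s_1^2R_j\le4\|A\|_F^2$. By Cauchy–Schwarz, the terms $2^{-j}s_1\sqrt{R_j}$ with $j\le\log_2R$ sum to at most $C\sqrt{\log(2R)}\,\|A\|_F$. The remaining ones sum to at most $2s_1$. Markov's inequality gives the interval.

**Lower bound in (i).** This follows from the first part of Theorem 3.2 together with (12).

**Upper bound in (ii).** Let $A'$ consist of the top $k$ singular components of $A$. Run Steps 2 and 3 with real weights and the scalar map $\Pi=\langle A',\cdot\rangle/\|A'\|_F$. Take $\omega_1=1$ and $\omega_2=\sqrt p$.

Now $\|\mathcal E\|_\to$ is the operator norm of a $p\times p$ matrix, so the procedure runs in polynomial time. The exact-version proof of Lemma B.2 and the proof of Lemma B.3 apply unchanged. They yield an estimator of $\langle T,A'\rangle$ with expected absolute error at most $C\sigma L_{\rm poly}(A)$.

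If $k=p$, we are done. Otherwise, estimate the remainder by $\langle\widehat T,A-A'\rangle$. By (1) and (8), its error is at most $C\sigma s_{k+1}\sqrt{p/n}$. Since $k\ge N/p$, we have $s_{k+1}\le\|A\|_{(k)}\sqrt{p/N}$. This error is therefore also at most $C\sigma L_{\rm poly}(A)$, and Markov's inequality gives the interval.

**Lower bound in (ii).** Choose $j\le k$ to maximize $js_j^2$. Then $js_j^2\ge\|A\|_{(k)}^2/\log(ek)$. Put $\ell=\max\{1,\lfloor\sqrt{j/2}\rfloor\}$, so that $j/8\le\ell^2\le\min\{j,p'\}$.

Let $\iota_1$ use the first $\ell^2$ left and right singular vectors of $A$. Let $\iota_2$ use the first $p'$ left singular vectors and the last $p'$ right singular vectors. The two ranges are orthogonal, and $A$ is orthogonal to the second. Proposition D.1 applies with $h=s_j$.

Since $j\le p$ and $j\le2N/p$, we have $\sqrt j\,(1+p/\sqrt N)\le3\sqrt p$. Therefore

$$hL_{\rm poly}(\ell^2)\ge\frac{c\,s_j\sqrt j\,(1+p/\sqrt N)}{\sqrt n}\ge\frac{c\,L_{\rm poly}(A)}{\sqrt{\log(ep)}}.$$

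Applying the proposition with $\varepsilon/2$ absorbs the logarithm. ∎
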